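# A Short Proof of Convergence and Weak Optimality for Greedy and Robust Policies in Sequential Max-Min Bilevel Programming

Claude

*Autonomous unpublished manuscript*

Borrero, Prokopyev and Sauré study a leader who repeatedly interdicts a follower while learning his activities, constraints and costs. Their main result is that *greedy* and *robust* policies find and certify a full-information optimal solution by period $n$, where $n$ is the number of the follower's activities, and that no policy has a better worst-case *time-stability*. We give a short, self-contained proof. By letting the costs of undiscovered activities range over the whole real line, we obtain the certificate and the bounds for both types of feedback from one chain of inequalities. The lower bound follows by changing one cost coefficient in an instance where the follower has no choice. We also show that the original optimality claim needs a correction for a single instance size, that of one initially known activity, and we settle that case.

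*Key words*: bilevel programming, interdiction, learning, time-stability, robust optimization

## 1. Introduction

In a max-min bilevel program, a *leader* allocates resources so as to make the best response of a *follower* as costly as possible. Such programs model network interdiction (Israeli and Wood 2002) and the defense of infrastructure (Brown et al. 2006). When the interaction is repeated, a leader with partial knowledge can learn from the follower's responses. Borrero et al. (2016) study this setting for shortest paths. Later work considers strategic evaders (Ketkov and Prokopyev 2020), weaker feedback (Yang et al. 2021), and objectives that are not opposed (Borrero et al. 2022).

The general max-min model is due to Borrero, Prokopyev and Sauré (n.d.), hereafter BPS. They show that greedy and robust policies certify optimality in real time (their Theorem 1), converge under Value-Perfect and Response-Perfect feedback (Theorems 2 and 3), and are weakly optimal (Propositions 2 and 3). We refer to these statements together as the *main theorem*. Our numbering and comparisons refer to the manuscript; we have not consulted the full text of the journal version, Borrero et al. (2019).

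The original proof has *three sources of complexity*:

(i) The uncertainty set gains coordinates when activities are discovered, so its dimension can rise as well as fall. Periods with and without discoveries are therefore analyzed separately, and a further proposition handles dimension zero.

(ii) Each type of feedback has its own argument. One counts known coefficients, and the other computes the rank of the implicit equalities of a polyhedron.

(iii) The lower bound has a discovery phase and a search phase. It then orders the unknown costs according to the leader's decisions, with different constructions depending on whether she repeats a decision.

We remove (i) and (ii) by placing all uncertainty sets in the space of the true cost vector, with undiscovered coordinates left free. The sets are then nested, and a discovery is one more way of cutting them. We remove (iii) by observing that one deterministic $n$-armed bandit is hard regardless of how many activities are initially known. Only elementary linear algebra is used.

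Several ingredients are borrowed. The truncation of the leader's decision in Lemma 1, and the use of dimension to measure progress, come from BPS. Our hard instance is a recoding of theirs for the case where all activities are known. The principle that an optimistic learner either acts optimally or reduces a dimension underlies Theorem 1 of Wen and Van Roy (2017), which uses the eluder dimension of Russo and Van Roy (2013). Here we apply it to the follower's responses. Giving unexplored options the most favorable value is familiar from Brafman and Tennenholtz (2002), and perturbing a neglected arm is the standard route to bandit lower bounds (e.g., Auer et al. 2002). Our contribution is to reduce the whole theorem to one use of each idea. No result of these papers is assumed.

Section 2 recalls the model. Section 3 states and proves the main theorem, and Section 4 concludes. The proof for the exceptional instance size is in the appendix.

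## 2. Basic Model

We use the cost-uncertainty model of BPS. There are finite sets $I$ of leader's *resources*, $A$ of follower's *activities*, and $C_L$, $C_F$ of upper- and lower-level constraints. Define

$$X:=\{x\in\mathbb Z_+^k\times\mathbb R_+^{|I|-k}: Hx\le h\},\qquad Y(x):=\{y\in\mathbb R_+^{A}: Fy+Lx\le f\},$$

$$z(x):=\min\{c^\top y: y\in Y(x)\},\qquad z^*:=\max\{z(x):x\in X\}.$$

A subscript $d$ denotes a row of a matrix, and $\operatorname{supp}$ denotes the set of nonzero coordinates of a vector. As in BPS, the problems that the two players solve are taken to have optimal solutions.

At time $t\in\mathcal T:=\{0,\dots,T\}$ the leader is aware of subsets $A^t$, $I^t$, $C_L^t$ and $C_F^t$ of the four index sets. The assumptions are:

**A1:** She knows the entries of $H,h,F,L,f$ indexed by these subsets.

**A2:** She knows a polyhedron $\mathcal U^t\subseteq\mathbb R^{A^t}$ that contains $(c_a:a\in A^t)$.

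**A3:** $H\ge0$ and $h\ge0$.

**A4:** $Lx\le f$ for all $x\in X$.

We pad decision vectors with zeros in the unknown coordinates. The leader's versions of the feasible regions are then

$$X^t:=\{x\in\mathbb Z_+^k\times\mathbb R_+^{|I|-k}:\ \operatorname{supp}x\subseteq I^t,\ H_dx\le h_d\ \ \forall d\in C_L^t\},$$

$$Y^t(x):=\{y\in\mathbb R_+^A:\ \operatorname{supp}y\subseteq A^t,\ F_dy+L_dx\le f_d\ \ \forall d\in C_F^t\}.$$

In period $t$ she chooses $x^t\in X^t$. The follower responds with any optimal $y^t\in Y(x^t)$, at cost $z^t:=c^\top y^t=z(x^t)$.

### 2.1. Feedback

Under *standard feedback* the leader observes $z^t$ and $\operatorname{supp}y^t$, and $A^{t+1}=A^t\cup\operatorname{supp}y^t$. At all times, including $t=0$, the known activities determine the other known indices:

$$
\begin{aligned}
C_F^t&=\{d\in C_F: F_{da}\ne0\text{ for some }a\in A^t\},\\
I^t&=\{i\in I: L_{di}\ne0\text{ for some }d\in C_F^t\},\\
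C_L^t&=\{d\in C_L: H_{di}\ne0\text{ for some }i\in I^t\}.
\end{aligned}\tag{1}
$$

**DEFINITION 1.** Standard feedback is *Value-Perfect* if the leader also observes $c_a$ for all $a\in\operatorname{supp}y^t$, and *Response-Perfect* if she also observes $y^t$. The set $\mathcal U^{t+1}$ consists of those $\hat c\in\mathbb R^{A^{t+1}}$ whose restriction to $A^t$ lies in $\mathcal U^t$ and that satisfy, respectively,

$$\hat c_a=c_a\ \ \forall a\in\operatorname{supp}y^t,\qquad\text{or}\qquad\sum_{a\in A^{t+1}}\hat c_ay_a^t=z^t.\tag{2}$$

### 2.2. Optimality Criteria

An *instance* consists of the problem data and of initial information as above, with $\mathcal U^0$ bounded. Its *size* is $\mathbf s=(n,n^0):=(|A|,|A^0|)$, and $\mathbb G_{\mathbf s}$ is the set of instances of size $\mathbf s$. A *policy* $\pi$ determines $x^t$ as a function of the initial information and of past decisions and feedback. Its *time-stability* on an instance is

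$$\tau^\pi:=\min\{t\in\mathcal T: z^r=z^*\text{ for all }r=t,\dots,T\}.$$

We give the value $T+1$ to a minimum over an empty set of periods, so that all horizons are covered.

**DEFINITION 2.** A policy is *weakly optimal* if, for every size $\mathbf s$, it minimizes $\max_{\mathbb G_{\mathbf s}}\tau^\pi$ over all policies $\pi$.

## 3. Greedy and Robust Policies

The leader's robust estimate of a decision $x\in X^t$, and her best such estimate, are

$$z_R^t(x):=\inf_{y\in Y^t(x)}\ \sup_{\hat c\in\mathcal U^t}\ \sum_{a\in A^t}\hat c_ay_a,\qquad z_R^{t,*}:=\max_{x\in X^t}z_R^t(x).$$

Let $\xi^\pi:=\min\{t\in\mathcal T:z^t=z_R^{t,*}\}$. The leader knows both sides of this equality, so she recognizes period $\xi^\pi$ when it occurs.

**DEFINITION 3.** A policy $\lambda$ is *greedy and robust*, written $\lambda\in\Lambda$, if $x^t$ maximizes $z_R^t$ over $X^t$ for $t\le\xi^\lambda$, and $x^t=x^{\xi^\lambda}$ afterwards.

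Let $\tilde A^0$ be the set of those $a\in A^0$ for which $\hat c_a=c_a$ for all $\hat c\in\mathcal U^0$. The main theorem reads as follows.

**THEOREM 1.** *Let $\lambda\in\Lambda$.*

*(i) Under standard feedback, $z^t\le z^*\le z_R^{t,*}$ for all $t\in\mathcal T$, and $\tau^\lambda\le\xi^\lambda$.*

*(ii) Under Value-Perfect or Response-Perfect feedback,*

$$\xi^\lambda\ \le\ \dim(\mathcal U^0)+|A\setminus A^0|\ \le\ |A\setminus\tilde A^0|\ \le\ n.$$

*(iii) Under either of these two types of feedback, for every size $\mathbf s=(n,n^0)\neq(1,1)$,*

$$\max_{\mathbb G_{\mathbf s}}\tau^\lambda=\min_\pi\max_{\mathbb G_{\mathbf s}}\tau^\pi=\min\{n,T+1\}.$$

Part (i) is Theorem 1 of BPS. Part (ii) contains their Theorems 2 and 3, and sharpens the former, whose bound is $|A\setminus\tilde A^0|$. Part (iii) is their weak optimality claim at every size where it holds under **A1–A4**; the size $(1,1)$ is settled in Section 3.4.

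### 3.1. General Results for Standard Feedback

Define the *extended uncertainty set* and its support function by

$$\mathcal W^t:=\mathcal U^t\times\mathbb R^{A\setminus A^t}\subseteq\mathbb R^A,\qquad\sigma^t(y):=\sup\{\hat c^\top y:\hat c\in\mathcal W^t\}.$$

These objects serve only the analysis, since the leader does not know $A$. By **A2**, $c\in\mathcal W^t$. Write $x|_t$ for the vector obtained from $x$ by setting to zero the coordinates outside $I^t$.

The next lemma shows that the leader evaluates decisions as if she knew the true feasible regions and were uncertain only about the costs.

**LEMMA 1.** *We have $X^t\subseteq X$. Moreover, for every $x\in X$, we have $x|_t\in X^t$ and*

$$z_R^t(x|_t)=\inf\{\sigma^t(y):y\in Y(x)\}.\tag{3}$$

*Proof.* If $x\in X^t$ and $d\notin C_L^t$, then $H_dx=0\le h_d$ by (1) and **A3**. Hence $X^t\subseteq X$. If $x\in X$, then $H(x|_t)\le Hx\le h$ by **A3**, so $x|_t\in X^t$.

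Now let $x\in X$, and let $y\ge0$ be supported on $A^t$. For $d\in C_F^t$, (1) gives $L_dx=L_d(x|_t)$. For $d\notin C_F^t$, (1) gives $F_dy=0$, so constraint $d$ of $Y(x)$ holds by **A4**. Therefore

$$Y^t(x|_t)=\{y\in Y(x):\operatorname{supp}y\subseteq A^t\}.\tag{4}$$

On this set, $\sigma^t$ is the objective in the definition of $z_R^t$. On the rest of $Y(x)$ it equals $+\infty$, because a free coordinate of $\hat c$ is multiplied by some $y_a>0$. This proves (3). ∎

*Proof of Theorem 1(i).* Since $x^t\in X$, we have $z^t\le z^*$. Since $c^\top y\le\sigma^t(y)$ for all $y$, Lemma 1 gives $z(x)\le z_R^t(x|_t)\le z_R^{t,*}$ for all $x\in X$. Hence $z^*\le z_R^{t,*}$.

If $\xi^\lambda\le T$, both inequalities are equalities at $t=\xi^\lambda$. The decision repeated from then on is thus optimal, and $\tau^\lambda\le\xi^\lambda$. If $\xi^\lambda=T+1$, this last bound is trivial. ∎

### 3.2. Policies in Λ Under Value-Perfect and Response-Perfect Feedback

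*Proof of Theorem 1(ii).* Either update in (2) gives

$$c\in\mathcal W^{t+1}\subseteq\mathcal W^t\cap\{\hat c:\hat c^\top y^t=z^t\}.\tag{5}$$

Let $t<\xi^\lambda$. By part (i), the greedy choice of $x^t=x^t|_t$, and (3),

$$z^t<z_R^{t,*}=z_R^t(x^t)\le\sigma^t(y^t).\tag{6}$$

So the equation $\hat c^\top y^t=z^t$ fails somewhere on $\mathcal W^t$, while by (5) it holds on all of $\mathcal W^{t+1}$. The affine hull of $\mathcal W^{t+1}$ is therefore a nonempty proper affine subspace of that of $\mathcal W^t$, and $0\le\dim(\mathcal W^{t+1})<\dim(\mathcal W^t)$. As this holds for $t=0,\dots,\xi^\lambda-1$,

$$\xi^\lambda\le\dim(\mathcal W^0)=\dim(\mathcal U^0)+|A\setminus A^0|.$$

Finally, $\dim(\mathcal W^0)\le|A\setminus\tilde A^0|$, because the coordinates in $\tilde A^0$ are constant on $\mathcal W^0$. ∎

### 3.3. Weak Optimality

*Proof of Theorem 1(iii).* By (i) and (ii), $\tau^\lambda\le\min\{n,T+1\}$. It remains to find, for an arbitrary policy $\pi$, an instance of size $\mathbf s$ with $\tau^\pi\ge\min\{n,T+1\}$.

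Suppose that $n\ge2$. Let $A=\{1,\dots,n\}$, $I=\{2,\dots,n\}$, and

$$X=\Big\{x\in\mathbb Z_+^{I}:\sum_{i\in I}x_i\le1\Big\},\qquad Y(x)=\Big\{y\in\mathbb R_+^A:\ y_1\le1-\sum_{i\in I}x_i,\ \ y_i\le x_i\ \ \forall i\in I\Big\}.$$

Take $A^0=\{1,\dots,n^0\}$ and $\mathcal U^0=[-3,-1]^{A^0}$, with the other initial sets given by (1). Assumptions **A3** and **A4** hold. Every $c\in[-3,-1]^A$ thus yields an instance of size $\mathbf s$, and all these instances have the same initial information.

Call $x=0$ *decision* $1$, and call the unit vector of $i\in I$ *decision* $i$. These are all the points of $X$. Decision $i$ leaves only activity $i$ open, so the follower's unique optimal response is to perform it at level one. Its value is $c_i$, and the feedback depends on $c$ only through $c_i$.

Let $m=\min\{n-1,T\}$, and run $\pi$ with all costs equal to $-2$. Some decision $a$ is not used in periods $0,\dots,m-1$. Let $j$ be the decision in period $m$. Now change only $c_a$, setting

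$$c_a=-3\ \text{ if }j=a,\qquad c_a=-1\ \text{ if }j\ne a.$$

The history before period $m$ is unchanged, so $\pi$ still chooses $j$ in period $m$. In both cases $z^m=c_j<\max_ic_i=z^*$. Hence $\tau^\pi\ge m+1=\min\{n,T+1\}$.

For $n=0$ there is nothing to prove. For $\mathbf s=(1,0)$, take

$$X=\{0,1\},\qquad Y(x)=\{y\ge0:y+x\le1\},\qquad c=-1.\tag{7}$$

No resource is known initially, so $x^0=0$ and $z^0=-1<0=z^*$. Hence $\tau^\pi\ge1$. ∎

**REMARK 1.** The instance in Proposition 2 of BPS imposes $\sum_{j\in I^0}x_j=n^0-1$. This is infeasible when $n^0=0$. When $n^0\ge2$ it conflicts with **A3**, which forces $0\in X$. The instance above satisfies the assumptions for every $n^0$.

### 3.4. The Case of a Single Known Activity

BPS assert weak optimality without excluding $\mathbf s=(1,1)$. At this size, however, **A4** lets the leader act optimally without knowing the cost. When $|A^0|=1$, the set $Y^0(x)$ is an interval from $0$ to a known endpoint $u(x)\le\infty$, and she only needs to make it as short as possible.

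**PROPOSITION 1.** *Suppose that feedback is Value-Perfect or Response-Perfect.*

*(i) If $|A^0|=1$, every minimizer of $u$ over $X^0$ maximizes $z_R^0$. Any $\lambda\in\Lambda$ that starts with such a minimizer, whenever $|A^0|=1$ and one exists, has $\tau^\lambda=0$ on $\mathbb G_{(1,1)}$ and is weakly optimal.*

*(ii) With other tie-breaking, a policy in $\Lambda$ can fail to be weakly optimal.*

*(iii) Suppose that **A4** is imposed only on the initially unknown constraints $d\notin C_F^0$. Then Theorem 1 holds for all sizes, including $(1,1)$, and every $\lambda\in\Lambda$ is weakly optimal.*

Thus the exception in Theorem 1(iii) is necessary. It disappears under either a tie-breaking rule or a weaker form of **A4**.

## 4. Conclusions

Once undiscovered activities are given unrestricted costs, learning an activity, a coefficient, or a linear equation all have the same effect: they lower the dimension of $\mathcal W^t$. By (6), a greedy and robust leader causes such a drop in every period until she obtains her certificate. A deterministic bandit instance shows that the resulting bound cannot be improved.

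The convergence proof uses the cost updates only through (5), and it never uses that $\mathcal U^0$ is a polyhedron. It therefore also applies when the two types of feedback alternate arbitrarily, and when $\mathcal U^0$ is any set containing the true costs, with dimension meaning that of its affine hull. The matrix-uncertainty model and the semi-oracle benchmark of BPS are separate developments that we have not addressed.

## References

Auer, P., Cesa-Bianchi, N., Freund, Y. and Schapire, R. E. (2002), 'The nonstochastic multiarmed bandit problem', *SIAM Journal on Computing* **32**(1), 48–77.

Borrero, J. S., Prokopyev, O. A. and Sauré, D. (n.d.), 'Sequential max-min bilevel linear programming with incomplete information and learning', manuscript.

Borrero, J. S., Prokopyev, O. A. and Sauré, D. (2016), 'Sequential shortest path interdiction with incomplete information', *Decision Analysis* **13**(1), 68–98.

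Borrero, J. S., Prokopyev, O. A. and Sauré, D. (2019), 'Sequential interdiction with incomplete information and learning', *Operations Research* **67**(1), 72–89.

Borrero, J. S., Prokopyev, O. A. and Sauré, D. (2022), 'Learning in sequential bilevel linear programming', *INFORMS Journal on Optimization*, doi:10.1287/ijoo.2021.0063.

Brafman, R. I. and Tennenholtz, M. (2002), 'R-max: A general polynomial time algorithm for near-optimal reinforcement learning', *Journal of Machine Learning Research* **3**, 213–231.

Brown, G., Carlyle, M., Salmerón, J. and Wood, K. (2006), 'Defending critical infrastructure', *Interfaces* **36**(6), 530–544.

Israeli, E. and Wood, R. (2002), 'Shortest-path network interdiction', *Networks* **40**(2), 97–111.

Ketkov, S. S. and Prokopyev, O. A. (2020), 'On greedy and strategic evaders in sequential interdiction settings with incomplete information', *Omega* **92**; arXiv:1810.05858.

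Russo, D. and Van Roy, B. (2013), Eluder dimension and the sample complexity of optimistic exploration, in 'Advances in Neural Information Processing Systems', pp. 2256–2264.

Wen, Z. and Van Roy, B. (2017), 'Efficient reinforcement learning in deterministic systems with value function generalization', *Mathematics of Operations Research* **42**(3), 762–782; arXiv:1307.4847.

Yang, J., Borrero, J. S., Prokopyev, O. A. and Sauré, D. (2021), 'Sequential shortest path interdiction with incomplete information and limited feedback', *Decision Analysis*, doi:10.1287/deca.2021.0426.

## Appendix: Proof of the Result from Section 3.4

*Proof of Proposition 1.* (i) The value $z_R^0(x)$ is the infimum of a fixed function over the interval $Y^0(x)$. Shortening the interval cannot decrease it, which proves the first claim.

Now let $A=A^0=\{1\}$. By (4), $Y(x)=Y^0(x|_0)$ for all $x\in X$. If $c_1\ge0$, then $z\equiv0$ and every decision is optimal. If $c_1<0$, then $z(x)=c_1u(x|_0)$. By Lemma 1, truncating an optimal decision then gives a minimizer of $u$ over $X^0$, and every such minimizer is optimal. In both cases $z^0=z^*$. Since $\tau^\lambda\le1$ by Theorem 1(i) and (ii), it follows that $\tau^\lambda=0$. Theorem 1(iii) covers all other sizes.

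(ii) Take (7) with $A^0=A$ and $\mathcal U^0=[-1,0]$. Then $z_R^0(0)=z_R^0(1)=0$, so a policy in $\Lambda$ may choose $x^0=0$. Its time-stability on this instance is $1$, whereas by (i) the best worst-case value on $\mathbb G_{(1,1)}$ is $0$.

(iii) Lemma 1 uses **A4** only for $d\notin C_F^t$, and $C_F^0\subseteq C_F^t$. Hence the proof of Theorem 1 stands, and only a lower bound for size $(1,1)$ is missing. Take $X=\{0,1\}$, $Y(x)=\{y\ge0:y\le x,\ x\le y\}$, $A^0=A$ and $\mathcal U^0=[-1,1]$. Both lower-level constraints are initially known, and $z(x)=cx$. Given a policy $\pi$, let $c=1$ if it chooses $x^0=0$, and $c=-1$ otherwise. Then $z^0<z^*$, so $\tau^\pi\ge1$. ∎
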